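\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\def\sfN{\mathsf{N}}
\def\sfM{\mathsf{M}}
\def\E{\mathbb{E}}
\def\X{\mathfrak{X}}
\def\one{\mathbf{1}}
\def\Tr{\mathrm{Tr}}

\begin{document}

\title{\bf A Short Proof of the Sampling Threshold for Mean-Square Consensus over Independent Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Wu, Meng, Yang, Shi and Johansson on sampled-data consensus with a constant inter-sampling interval and i.i.d.\ directed links. The theorem says that mean-square consensus has a critical interval, equal to the value of a quasi-convex program. We give a short self-contained proof by writing one quadratic form in two ways. The critical value itself, which the original statement includes, has to be excluded. A separate binomial expansion proves the existence of a threshold without any matrix inequality, for every moment of order at least one. When the underlying graph has a directed spanning tree, we also obtain exponential mean-square divergence above the threshold for all initial states outside a proper subspace. For Markovian links, the same method gives the spectral and Lyapunov criteria for mean-square consensus from all initial distributions. The program proposed for that model gives an upper bound on the admissible intervals, and a four-node example shows that the bound is not exact in general.
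\end{abstract}

\section{Introduction}
A consensus algorithm moves the state of every node towards the states of its neighbors, and brings the network to agreement if information can spread through it \cite{JLM,OM}. When the control is sampled and held, a node keeps moving in one direction for a whole inter-sampling interval. A long interval makes it overshoot, so one wants to know how long the interval may be.

Random links are well understood when the update matrices are stochastic. Almost sure agreement over independent, identically distributed (i.i.d.) graphs was studied in \cite{HM,TJ}, mean-square performance in \cite{FZ}, and Markovian graphs in \cite{MBS}. Wu, Meng, Yang, Shi and Johansson \cite{Wu} allowed intervals of any length, so that the update matrices can have negative entries. Their main result, Theorem~2 together with Proposition~1, concerns i.i.d.\ links. It characterizes mean-square consensus by a spectral radius, by a Lyapunov inequality, and by a threshold computed from linear matrix inequalities. Their Theorem~5 states a Markovian version of the threshold, with the proof omitted. All our references to statements of \cite{Wu} are to the arXiv version of March 2015.

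Spectral and Lyapunov criteria for mean-square stability are classical; see \cite{CFM} for Markov jump systems and \cite{HH} for i.i.d.\ coefficients. In \cite{XMX} they were applied to Markovian packet losses on undirected graphs. Step-size thresholds also occur for stochastic gradient methods \cite{DB,MM}. The random matrices there are symmetric and positive semi-definite, which directed Laplacians need not be.

In this paper, we give a shorter proof of the main result of \cite{Wu}, with all of its equivalent conditions (Theorem~\ref{thm:main}). The original argument decomposes a complex eigenvector into four positive semi-definite matrices and sums a Neumann series. It then takes Schur complements, inverts a matrix inequality and applies an auxiliary positivity lemma. Our proof rests on one observation: the block matrix in the program is nondecreasing in one of its two matrix variables. That variable can be pushed to its upper bound, and what remains is the Lyapunov inequality. The proof uses nothing beyond the identities of Section~\ref{sec:metrics}. The existence of a threshold, as opposed to its value, has a still shorter and independent proof (Proposition~\ref{prop:binomial}).

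Two statements of \cite{Wu} cannot be proved as printed. In Theorem~2 there, the condition $\tau_*\le\tau_\dagger$ must read $\tau_*<\tau_\dagger$. In Theorem~5 there, necessity holds but sufficiency fails, even with a strict inequality. We prove the necessity and give a counterexample to the sufficiency. We do not decide whether the Markovian model always has some other threshold, and we do not treat the separate results of \cite{Wu} on almost sure divergence.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:iid} proves the threshold theorem for independent networks, and Section~\ref{sec:markov} treats Markovian networks. The two counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\textit{Notations}: Matrices are real. We write $X'$, $\Tr(X)$, $\rho(X)$ and $\|X\|$ for the transpose, trace, spectral radius and Frobenius norm, and $\otimes$ for the Kronecker product. Inequalities between symmetric matrices refer to the positive semi-definite order, and $\|w\|_Z^2:=w'Zw$. The all-ones vector is $\one$, and $1_{\{\cdot\}}$ is an indicator.

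\section{Problem Formulation}\label{sec:problem}

\subsection{Sampling and Random Networks}
Let $\mathrm G=(\mathrm V,\mathrm E)$ be a directed graph without loops on $\sfN\ge2$ nodes. Its Laplacian $L$ acts by $(Lx)_a=\sum_{b:(b,a)\in\mathrm E}(x_a-x_b)$. List the subgraphs with node set $\mathrm V$ as $\mathrm G^{(1)},\dots,\mathrm G^{(\sfM)}$, with Laplacians $L^{(1)},\dots,L^{(\sfM)}$. At the sampling instant $t_k$ a random subgraph $\mathrm G_k$, with Laplacian $L(k)$, is active. The states follow $\dot x(t)=-L(k)x(t_k)$ until $t_{k+1}=t_k+\tau_k$, so that
\begin{equation}\label{alg}
x(t_{k+1})=W(k)x(t_k),\qquad W(k):=I-\tau_kL(k).
\end{equation}
We label the assumptions as in \cite{Wu}.
\begin{itemize}
\item[(A1)] \emph{$\mathrm G$ contains a directed spanning tree.}
\item[(A2)] \emph{Each arc is present in $\mathrm G_k$ with probability $q\in(0,1]$, independently over arcs and times.}
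\item[(A3)] \emph{All intervals $\tau_k$ equal a constant $\tau_*>0$.}
\item[(A4)] \emph{The arcs follow independent two-state Markov chains. At each step a present arc fails with probability $p\in(0,1)$, and an absent arc recovers with probability $q\in(0,1)$.}
\end{itemize}

\subsection{Consensus Metrics}\label{sec:metrics}
Put $\X(k):=\max_ax_a(t_k)-\min_ax_a(t_k)$.
\begin{definition}
Algorithm \eqref{alg} achieves consensus in expectation, in mean square, or almost surely if, respectively, $\E[\X(k)]\to0$, $\E[\X^2(k)]\to0$, or $\X(k)\to0$ almost surely, for every $x(t_0)\in\mathbb R^{\sfN}$. Under (A4) this is required for every initial distribution of the arcs.
\end{definition}

Let $J:=I-\frac1\sfN\one\one'$ be the orthogonal projection onto $\one^\perp$, and set
\[
A_i:=JL^{(i)},\qquad B(k):=JW(k),\qquad P_k:=B(k-1)\cdots B(0),\qquad P_0:=J.
\]
Laplacians annihilate $\one$, so $A_i=JA_iJ$ and $B(k)=JB(k)J$. Hence $Jx(t_k)=P_kx(t_0)$. The average of the states lies between their minimum and maximum, so
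\begin{equation}\label{compare}
\sfN^{-1}\|P_kx(t_0)\|^2\le\X^2(k)\le2\|P_kx(t_0)\|^2 .
\end{equation}
Letting $x(t_0)$ run through a basis gives, for any $r\ge1$,
\begin{equation}\label{moment}
\E[\X^r(k)]\to0\ \text{ for every }x(t_0)\quad\Longleftrightarrow\quad\E\|P_k\|^r\to0 .
\end{equation}

\subsection{Relations of Consensus Notions}\label{sec:relations}
Exponential decay of $\E[\X^2(k)]$ implies all three kinds of consensus. Indeed, $(\E[\X(k)])^2\le\E[\X^2(k)]$, and $\sum_k\X^2(k)$ has finite mean and is therefore finite almost surely.

For short intervals such decay follows from the standard positive-column argument for stochastic matrices \cite{Seneta}. The next lemma recovers Theorems~1 and~4 of \cite{Wu}. It is not needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:small}
Assume (A1), (A3), and either (A2) or (A4). If $\tau_*<(\sfN-1)^{-1}$, then $\E[\X^2(k)]$ decays exponentially.
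\end{lemma}
\begin{proof}
Every $W(k)$ is stochastic with a positive diagonal, so $\X(k)$ never increases. The root of a spanning tree reaches every node in at most $\sfN-1$ steps. Thus all entries of its column in $(I-\tau_*L)^{\sfN-1}$ are at least some $\delta>0$, and this matrix multiplies $\X$ by at most $1-\delta$. For $k\ge1$, the event $\mathrm G_k=\mathrm G$ has conditional probability at least some $c>0$ given the past. Hence $\E[\X^2(k+\sfN-1)]\le(1-c^{\sfN-1}\delta)\,\E[\X^2(k)]$.
\end{proof}

\section{Independent Random Networks}\label{sec:iid}
In this section (A2) and (A3) hold. Write $\pi_i:=\mathbb P(\mathrm G_k=\mathrm G^{(i)})$ and $B_i:=J-\tau_*A_i$.

\subsection{Existence of a Threshold}
A short step is an average of a long step and no step, and deleting factors from an i.i.d.\ product leaves an i.i.d.\ product. These two facts already explain the phase transition.

\begin{proposition}\label{prop:binomial}
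Assume (A2) and (A3), and let $r\ge1$. If $\E[\X^r(k)]\to0$ for all initial states when $\tau_*=\tau$, then the same is true whenever $0<\tau_*<\tau$.
\end{proposition}
\begin{proof}
Indicate the interval by a superscript, and let $0<\theta<1$. Then $B^{\theta\tau}(l)=(1-\theta)J+\theta B^\tau(l)$. Multiplying out expresses $P_k^{\theta\tau}$ as a convex combination of the $2^k$ ordered subproducts of $B^\tau(k-1)\cdots B^\tau(0)$. A subproduct with $m$ factors has weight $\theta^m(1-\theta)^{k-m}$ and the distribution of $P_m^\tau$. By convexity,
\[
\E\|P_k^{\theta\tau}\|^r\le\sum_{m=0}^k\binom km\theta^m(1-\theta)^{k-m}\,\E\|P_m^\tau\|^r .
\]
The weights sum to one, and the weight of each fixed $m$ tends to zero. So the right side tends to zero when $\E\|P_m^\tau\|^r$ does, as in Euler's summation method. Now apply \eqref{moment}.
\end{proof}

The cases $r=1$ and $r=2$ give thresholds for consensus in expectation and in mean square.

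\subsection{The Mean-square Consensus Threshold}\label{sec:main}
The program of \cite{Wu} involves the symmetric block matrix
\[
\Psi(Y,Z):=\begin{bmatrix}
JZJ+\one\one'&\sqrt{\pi_1}\,(JZ-A_1Y)&\cdots&\sqrt{\pi_\sfM}\,(JZ-A_\sfM Y)\\
\ast&Z&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
\ast&\ast&\cdots&Z
\end{bmatrix}.
\]
Call $\tau>0$ \emph{feasible} if there are matrices $Y,Z$ with
\begin{equation}\label{program}
\Psi(Y,Z)>0,\qquad Y,Z>0,\qquad Y\ge\tau Z .
\end{equation}
Allowing complex Hermitian $Y,Z$ changes nothing, since one can take real parts. The constraints are convex for fixed $\tau$ and weaken as $\tau$ decreases, so maximizing $\tau$ is a quasi-convex problem. Its value $\tau_\dagger$ is the supremum of the feasible $\tau$, taken to be $0$ if there are none.

The linear map $\phi(X):=\sum_i\pi_iB_iXB_i'$ preserves the order of symmetric matrices. By independence,
\begin{equation}\label{iterate}
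\phi^k(X)=\E[P_kXP_k'],\qquad k\ge1 .
\end{equation}

\begin{theorem}\label{thm:main}
Under (A2) and (A3), the following are equivalent:
\begin{itemize}
\item[(i)] Algorithm \eqref{alg} achieves consensus in mean square;
\item[(ii)] $\rho\big(\E[W(0)\otimes W(0)](J\otimes J)\big)<1$;
\item[(iii)] $\phi(S)<S$ for some $S>0$;
\item[(iv)] $\tau_*$ is feasible;
\item[(v)] $\tau_*<\tau_\dagger$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Q$ be the quadratic form of $\Psi(Y,Z)$ at $(v,w_1,\dots,w_\sfM)$, and put $u:=Jv$. Since $\sum_i\pi_i=1$,
\begin{equation}\label{form1}
Q=(\one'v)^2+\sum_i\big\|w_i+\sqrt{\pi_i}\,u\big\|_Z^2-2\sum_i\sqrt{\pi_i}\,u'A_iYw_i .
\end{equation}
If $Y=\tau_*Z$, then $JZ-A_iY=B_iZ$, and the same form can be written as
\begin{equation}\label{form2}
Q=(\one'v)^2+\sum_i\big\|w_i+\sqrt{\pi_i}\,B_i'u\big\|_Z^2+u'\big(Z-\phi(Z)\big)u .
\end{equation}

\noindent$(i)\Rightarrow(iii)$. By \eqref{moment} and \eqref{iterate}, $\phi^m(I)<I$ for some $m\ge1$. Then $S:=I+\phi(I)+\dots+\phi^{m-1}(I)$ is positive definite, and $S-\phi(S)=I-\phi^m(I)>0$.

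\smallskip
\noindent$(iii)\Rightarrow(iv)$. Take $Z=S$ and $Y=\tau_*S$. All terms of \eqref{form2} are nonnegative. They vanish together only if $\one'v=0$, $Jv=0$ and all $w_i=0$. So $\Psi(Y,Z)>0$.

\smallskip
\noindent$(iv)\Rightarrow(i)$. By \eqref{form1}, $\Psi(Y,Z)$ is nondecreasing in $Z$. Since $Z\le Y/\tau_*$, we may replace $Z$ by $Y/\tau_*$. Choosing $v=u\perp\one$ and $w_i=-\sqrt{\pi_i}B_i'u$ in \eqref{form2} gives $u'\phi(Z)u<u'Zu$ for all nonzero $u\perp\one$. As $\phi(Z)=J\phi(Z)J$, this means $\phi(Z)\le\mu JZJ$ for some $\mu\in(0,1)$. As $\phi(JZJ)=\phi(Z)$, iteration gives $\phi^k(Z)\le\mu^kJZJ$. Taking traces and using \eqref{iterate},
\begin{equation}\label{decay}
\lambda_{\min}(Z)\,\E\|P_k\|^2\le\mu^k\,\Tr(Z)\to0 .
\end{equation}

\noindent$(iv)\Leftrightarrow(v)$. A positive number below a feasible one is feasible. The feasible set is also open, because the equivalent condition (iii) survives small changes of $\tau_*$. Hence this set is $(0,\tau_\dagger)$.

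\smallskip
\noindent$(i)\Leftrightarrow(ii)$. Since $J\otimes J$ is idempotent, multiplying the matrix in (ii) by it on the left preserves the spectral radius. The result is $R:=\E[B(0)\otimes B(0)]$. The entries of $R^k=\E[P_k\otimes P_k]$ are the expectations of all products of two entries of $P_k$. So $R^k\to0$ if and only if $\E\|P_k\|^2\to0$.
\end{proof}

\begin{remark}
The choice $(Y,Z)=(\tau_*S,S)$ is taken from \cite{Wu}. The finite sum $S$ is a standard converse Lyapunov construction, and \eqref{form2} is the usual completion of squares. It is the monotonicity in \eqref{form1} that lets one identity serve for both directions, with no matrix inverted.
\end{remark}

\subsection{Consensus/Divergence away from the Threshold}
Theorem~\ref{thm:main} says only that consensus fails for $\tau_*\ge\tau_\dagger$. We supplement it with bounds on $\tau_\dagger$ and with the mean-square divergence announced in \cite{Wu}.

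\begin{theorem}\label{thm:sides}
Assume (A1), (A2) and (A3). Then $(\sfN-1)^{-1}\le\tau_\dagger\le2(\sfN-1)/(q|\mathrm E|)$, and the following hold.
\begin{itemize}
\item[(i)] If $\tau_*<\tau_\dagger$, then $\E[\X^2(k)]$ decays exponentially, and consensus also holds in expectation and almost surely.
\item[(ii)] If $\tau_*>\tau_\dagger$, then $\E[\X^2(k)]$ grows exponentially for every $x(t_0)$ outside a proper subspace of $\mathbb R^\sfN$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{compare}, \eqref{decay} and Section~\ref{sec:relations}. The lower bound on $\tau_\dagger$ follows from Lemma~\ref{lem:small}.

Let $\bar A:=\sum_i\pi_iA_i$, which has trace $q|\mathrm E|$. For an interval $\tau\in(0,\tau_\dagger)$ we have $(J-\tau\bar A)^k=\E[P_k]\to0$. So the $\sfN-1$ eigenvalues of $J-\tau\bar A$ on $\one^\perp$ lie in the open unit disc. Summing them gives $\tau q|\mathrm E|<2(\sfN-1)$, which proves the upper bound. None of them equals $1$, so $\bar A$ and $\bar A'$ are invertible on $\one^\perp$.

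For (ii), put $\psi_\tau(X):=\sum_i\pi_i(J-\tau A_i)'X(J-\tau A_i)$, so that $\psi_\tau^k(X)=\E[P_k'XP_k]$ for the interval $\tau$ and $k\ge1$. Consensus fails at $\tau_\dagger$, so the trace of $S_m:=\sum_{k=0}^{m-1}\psi_{\tau_\dagger}^k(J)$ tends to infinity. Also $\psi_{\tau_\dagger}(S_m)\ge S_m-J$. A limit point $S$ of $S_m/\Tr(S_m)$ therefore satisfies $S=JSJ\ge0$, $\Tr(S)=1$ and $\psi_{\tau_\dagger}(S)\ge S$. With $C:=\sum_i\pi_iA_i'SA_i$, the last inequality reads
\[
H:=\tau_\dagger C-\bar A'S-S\bar A\ge0 .
\]
If $Cv=0$, then $SA_iv=0$ whenever $\pi_i>0$, so $S\bar Av=0$ and $v'Hv=0$. Thus $0=Hv=-\bar A'Sv$, and hence $Sv=0$. It follows that $C\ge cS$ for some $c>0$. Consequently
\[
\psi_{\tau_*}(S)=S+\tau_*H+\tau_*(\tau_*-\tau_\dagger)C\ge\lambda S,\qquad\lambda:=1+c\,\tau_*(\tau_*-\tau_\dagger)>1 .
\]
Iterating, and using $S\le I$ and \eqref{compare}, we get $\sfN\,\E[\X^2(k)]\ge\lambda^kx(t_0)'Sx(t_0)$. This proves (ii) outside the kernel of $S$.
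\end{proof}

\section{Markovian Random Networks}\label{sec:markov}
Under (A4), the index $s_k$ defined by $\mathrm G_k=\mathrm G^{(s_k)}$ is a Markov chain whose transition matrix $\Pi=[\pi_{ij}]$ has positive entries. Let $\E_i$ denote expectation when the chain is started one step early, at $s_{-1}=i$. The law of $\mathrm G_0$ then charges every subgraph, so any other initial law is bounded by a multiple of it. Under (A3), mean-square consensus is therefore equivalent to
\begin{equation}\label{markovstable}
\E_i\|P_k\|^2\to0\qquad\text{for every }i .
\end{equation}

\subsection{Mean-square Consensus Conditions}
It will be useful to let the interval depend on the previous graph. Fix $\kappa_1,\dots,\kappa_\sfM>0$ and set $\tau_k=\kappa_{s_{k-1}}$; Assumption (A3) is the case $\kappa_i\equiv\tau_*$. Put $B_{ij}:=J-\kappa_iA_j$, and let $\mathcal R$ be the matrix whose $(j,i)$ block is $\pi_{ij}B_{ij}\otimes B_{ij}$. On tuples $S=(S_1,\dots,S_\sfM)$ of symmetric matrices, ordered componentwise, define $\varphi(S)_j:=\sum_i\pi_{ij}B_{ij}S_iB_{ij}'$.

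\begin{proposition}\label{prop:markov}
Assume (A4) and $\tau_k=\kappa_{s_{k-1}}$. The following are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{markovstable} holds;
\item[(ii)] $\rho(\mathcal R)<1$;
\item[(iii)] $\varphi(S)<S$ for some tuple $S>0$.
\end{itemize}
When they hold, the convergence in \eqref{markovstable} is exponential.
\end{proposition}
\begin{proof}
Summing over the paths of the chain gives, for $k\ge1$,
\[
(\mathcal R^k)_{ji}=\E_i\big[(P_k\otimes P_k)1_{\{s_{k-1}=j\}}\big],\qquad
\varphi^k(S)_j=\sum_i\E_i\big[P_kS_iP_k'\,1_{\{s_{k-1}=j\}}\big].
\]
The first identity shows that (i) is equivalent to $\mathcal R^k\to0$, that is, to (ii). Under (i), the tuple $\mathbf I:=(I,\dots,I)$ satisfies $\varphi^m(\mathbf I)<\mathbf I$ for some $m$, and $S:=\sum_{k=0}^{m-1}\varphi^k(\mathbf I)$ gives (iii). Under (iii), $\varphi^k(S)\le\mu^kS$ for some $\mu<1$. Summing the traces of the components gives (i) at an exponential rate.
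\end{proof}

Under (A3) this is Proposition~2 of \cite{Wu}. The matrix used there has blocks $\pi_{ij}(W^{(j)}\otimes W^{(j)})(J\otimes J)$, where $W^{(j)}=I-\tau_*L^{(j)}$. Multiplying it on the left by the idempotent $I_\sfM\otimes J\otimes J$ gives $\mathcal R$ and preserves the spectral radius. By Section~\ref{sec:relations}, mean-square consensus again implies almost sure consensus.

\subsection{An Upper Bound on the Inter-sampling Interval}
Let $\Psi_j$ be the symmetric block matrix of the same shape as $\Psi$, with first block row
\[
\big[\,JZ_jJ+\one\one',\quad\sqrt{\pi_{1j}}\,(JZ_1-A_jY_1),\quad\dots,\quad\sqrt{\pi_{\sfM j}}\,(JZ_\sfM-A_jY_\sfM)\,\big]
\]
and remaining diagonal blocks $Z_1,\dots,Z_\sfM$. The value $\tilde\tau_\dagger$ of the program in \cite[Theorem~5]{Wu} is the supremum of the $\tau$ for which the constraints
\begin{equation}\label{markovprogram}
\Psi_j>0,\qquad Y_j,Z_j>0,\qquad Y_j\ge\tau Z_j,\qquad j=1,\dots,\sfM,
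\end{equation}
can be met.

\begin{theorem}\label{thm:markov}
Assume (A4). If \eqref{markovstable} holds for the intervals $\tau_k=\kappa_{s_{k-1}}$, then $\min_i\kappa_i\le\tilde\tau_\dagger$. If (A3) holds and Algorithm \eqref{alg} achieves consensus in mean square, then $\tau_*<\tilde\tau_\dagger$.
\end{theorem}
\begin{proof}
Take $S$ from Proposition~\ref{prop:markov}(iii), and set $Z_i=S_i$ and $Y_i=\kappa_iS_i$. As in \eqref{form2}, the quadratic form of $\Psi_j$ is
\[
(\one'v)^2+\sum_i\big\|w_i+\sqrt{\pi_{ij}}\,B_{ij}'u\big\|_{S_i}^2+u'\big(S_j-\varphi(S)_j\big)u,\qquad u=Jv,
\]
which is positive definite. So \eqref{markovprogram} holds with $\tau=\min_i\kappa_i$. For the second claim, apply the first to a constant interval slightly above $\tau_*$, for which Proposition~\ref{prop:markov}(iii) remains true.
\end{proof}

Thus \eqref{markovprogram} is feasible as soon as some graph-dependent choice of intervals, all at least $\tau$, achieves consensus. We show below that such a choice can succeed when the constant interval fails.

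\section{Examples}\label{sec:examples}

\subsection{The Critical Interval}
The supremum $\tau_\dagger$ is never attained, by Theorem~\ref{thm:main}. For a concrete case, take two nodes joined by one arc. Under (A2) and (A3),
\[
\E[\X^2(k)]=\big(1-q+q(1-\tau_*)^2\big)^k\,\X^2(0),
\]
so $\tau_\dagger=2$. At $\tau_*=2$ we have $\X(k)=\X(0)$ on every sample path. Hence equality must be excluded in Theorems~2 and~3(i) of \cite{Wu}.

\subsection{Markovian Divergence below the Upper Bound}
We use the following part of Perron--Frobenius theory \cite{Seneta}: the spectral radius of an irreducible nonnegative matrix strictly decreases when a positive entry is replaced by zero.

\begin{proposition}\label{prop:counter}
Let $\sfN=4$, $\mathrm E=\{(1,2),(1,3),(1,4),(2,4),(3,4)\}$ and $q=3/4$. There are $p\in(0,1)$ and $\tau_*\in(0,\tilde\tau_\dagger)$ such that, under (A3) and (A4), $\E[\X^2(k)]\to\infty$ for $x(t_0)=[0\ 0\ 0\ 1]'$ and every initial distribution of the arcs.
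\end{proposition}
\begin{proof}
Let $D_k$ be the number of arcs of $\mathrm G_k$ entering node $4$. Given the past and $D_{k-1}=m$, it is the sum of independent $\mathrm{Bin}(m,1-p)$ and $\mathrm{Bin}(3-m,q)$ variables. Denote the transition probabilities by $\gamma_{mn}(p)$, and define
\[
F(\tau,p):=\big[\gamma_{mn}(p)\,(1-\tau n)^2\big]_{m,n=0}^3 .
\]
Let $\tilde F(\tau,p)$ be the same matrix with $\tau$ replaced by $1$ in the row $m=2$. Both matrices are polynomial in $(\tau,p)$.

\smallskip
\noindent\textbf{Step 1}. We choose the parameters, starting from the limiting case $p=1$. The matrix $F(2/3,1)$ is substochastic, so its spectral radius is at most $1$. In $F(1,1)$, the entries $(0,3)$ and $(3,0)$ have product $4q^3=27/16$, so its spectral radius exceeds $1$. Let $\sigma<1$ be the largest $\tau\in[2/3,1]$ with $\rho(F(\tau,1))\le1$.

Row $0$ and column $0$ of $F(\sigma,1)$ are positive, so this matrix is irreducible. Since $\gamma_{22}(1)=\gamma_{23}(1)=0$, the matrix $\tilde F(\sigma,1)$ is obtained from it by replacing the positive entry $(2,1)$ by zero. Hence $\rho(\tilde F(\sigma,1))<1$. By continuity of the spectral radius we can choose $\sigma<\tau_*<\hat\tau<1$, and then $p<1$ close to $1$, so that
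\[
\rho\big(\tilde F(\hat\tau,p)\big)<1<\rho\big(F(\tau_*,p)\big).
\]

\noindent\textbf{Step 2}. We show divergence for the constant interval $\tau_*$. From the given initial state, nodes $1,2,3$ stay at zero, and $x_4$ is multiplied by $1-\tau_*D_k$ at step $k$. Therefore
\[
\E[\X^2(k)\mid D_0=m]=(1-\tau_*m)^2\,\big(F(\tau_*,p)^{k-1}\one\big)_m .
\]
The first factor is positive, and $F(\tau_*,p)$ has positive entries and spectral radius above $1$. So the right side tends to infinity for every $m$.

\smallskip
\noindent\textbf{Step 3}. We show that $\hat\tau\le\tilde\tau_\dagger$. Let $\kappa_i=1$ if exactly two arcs of $\mathrm G^{(i)}$ enter node $4$, and $\kappa_i=\hat\tau$ otherwise. In the coordinates $x_a-x_1$, $a=2,3,4$, on $\one^\perp$, every $B_{ij}$ is lower triangular. Let $\beta_a(k)$ be the diagonal entries of $P_k$ in these coordinates.

Each $\E_i[\beta_4^2(k)]$ is an entry of $\tilde F(\hat\tau,p)^k\one$, and so tends to zero. For $a=2,3$, a step multiplies $\beta_a$ by $1$ if the arc $(1,a)$ is absent, and by a number in $[0,1/3]$ if it is present. The arc is almost surely present infinitely often, so $\E_i[\beta_a^2(k)]\to0$ by bounded convergence.

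The blocks of $\mathcal R$ act on $\one^\perp\otimes\one^\perp$ and vanish on its orthogonal complement. Grouping coordinates by the pair $(a,b)$, in lexicographic order, makes the restriction of $\mathcal R$ block triangular. The $k$th power of its diagonal block $(a,b)$ has entries $\E_i[\beta_a(k)\beta_b(k)1_{\{s_{k-1}=j\}}]$, which tend to zero by the Cauchy--Schwarz inequality. Hence $\rho(\mathcal R)<1$. Proposition~\ref{prop:markov} and Theorem~\ref{thm:markov} give $\tau_*<\hat\tau\le\tilde\tau_\dagger$.
\end{proof}

This graph satisfies (A1), so the sufficiency claim of \cite[Theorem~5]{Wu} is false.

\section{Conclusions}\label{sec:conclusion}
For i.i.d.\ links and a constant interval, a consensus threshold exists by convexity. In mean square it equals the value of the program of \cite{Wu}, because that program reduces to the Lyapunov inequality once $Z$ is made as large as allowed. For Markovian links, the spectral and Lyapunov criteria remain exact, while the program gives only a necessary condition. Table~\ref{tab} collects the results. We leave open whether, under (A4), the values of $\tau_*$ that give mean-square consensus always form an interval.

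\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
&Independent links&Markovian links\\
\hline
Spectral or Lyapunov criterion&necessary and sufficient&necessary and sufficient\\
\hline
$\tau_*$ below the program's value&necessary and sufficient&necessary, not sufficient\\
\hline
$\tau_*<(\sfN-1)^{-1}$&sufficient&sufficient\\
\hline
\end{tabular}
\caption{Conditions for mean-square consensus under (A1) and (A3).}\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{JLM}
A.~Jadbabaie, J.~Lin, and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~6, 2003.

\bibitem{OM}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, 2004.

\bibitem{HM}
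Y.~Hatano and M.~Mesbahi, ``Agreement over random networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~11, 2005.

\bibitem{TJ}
A.~Tahbaz-Salehi and A.~Jadbabaie, ``A necessary and sufficient condition for consensus over random networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~3, 2008.

\bibitem{FZ}
F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~26, no.~4, 2008.

\bibitem{MBS}
I.~Matei, J.~S. Baras, and C.~Somarakis, ``Convergence results for the linear consensus problem under Markovian random graphs,'' \emph{SIAM Journal on Control and Optimization}, vol.~51, no.~2, 2013.

\bibitem{Wu}
J.~Wu, Z.~Meng, T.~Yang, G.~Shi, and K.~H. Johansson, ``Sampled-data consensus over random networks,'' arXiv:1503.06714, March 2015.

\bibitem{CFM}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

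\bibitem{HH}
Y.~Hosoe and T.~Hagiwara, ``Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d.\ process,'' arXiv:1902.11200, 2019.

\bibitem{XMX}
L.~Xu, Y.~Mo, and L.~Xie, ``Distributed consensus over Markovian packet loss channels,'' arXiv:1810.03314, 2018.

\bibitem{DB}
A.~D\'efossez and F.~Bach, ``Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions,'' arXiv:1412.0156, 2014.

\bibitem{MM}
R.~Mulayoff and T.~Michaeli, ``Exact mean square linear stability analysis for SGD,'' in \emph{Conference on Learning Theory}, 2024; arXiv:2306.07850.

\bibitem{Seneta}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd~ed. Springer, 1981.

\end{thebibliography}

\end{document}
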